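# Tight Query Bounds for Distribution Testing under Interval Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution testing asks how much data is needed to decide whether an unknown distribution has a given property. We study this question when each sample is drawn conditionally on an interval chosen by the tester. The complexity of testing uniformity in this model has been open since Canonne, Ron and Servedio introduced it. On $N$ points and at distance $\varepsilon$, the best known bounds were $\Omega(\log N/\log\log N+\varepsilon^{-2})$ and $\tilde O(\varepsilon^{-2}\log N)$. We show that the answer is $\Theta(\varepsilon^{-2}\log N\log\log N)$, and that identity and equivalence testing have the same complexity. We first obtain the upper bound by splitting the domain into subdomains and reassembling the errors in their scaling factors. We then prove a matching lower bound for arbitrary adaptive interval queries. Finally, we show that monotonicity testing also has this complexity whenever $\varepsilon\ge 2^{-\sqrt{\log N}}$.

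## 1 Introduction

A basic task in statistics is to decide whether data follow a prescribed distribution, or whether two populations follow the same one. With independent and identically distributed (IID) samples, this is expensive. Even testing uniformity on $N$ points takes $\Theta(\sqrt N/\varepsilon^2)$ samples [14].

Many data collection processes give the decision maker more control. A bank can draw applicants from a chosen range of credit scores. A user of a sequential generative model can fix a prefix and sample its continuation, which selects an interval in lexicographic order. Canonne, Ron and Servedio [5] formalized such access as *interval conditional sampling*. They showed that polylogarithmically many queries suffice to test uniformity, and that $\Omega(\log N/\log\log N)$ are necessary. Adar, Fischer and Levi [1] reduced the upper bound to $\tilde O(\varepsilon^{-2}\log N)$, where the tilde hides powers of $\log\log N$ and $\log(1/\varepsilon)$.

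These results leave the dependence on $N$ undetermined. They also do not say whether the costs of a large domain and of high accuracy must multiply. *We settle both questions up to an absolute constant. In particular, $O(\log N)$ queries do not suffice, even for constant $\varepsilon$.*

**Our approach.** Our decomposition resembles an idea that Yang, Payani and Naghizadeh [16] use for learning under censored feedback. Data collected through thresholds are not IID, but they are IID within each subdomain that the thresholds create. A global error can therefore be reassembled from errors within the subdomains and errors in the *scaling factors* that give their relative masses.

We split the domain until the subdomains are single points, so that only scaling factors remain. Small errors in these factors turn out to add in squares. A distance $\varepsilon$ can thus be spread over $k$ levels of the splitting, with an error of $\varepsilon/\sqrt k$ on each. The tester does not know $k$, which has about $\log\log N$ possible orders of magnitude. Our upper bound pays $O(\varepsilon^{-2}\log N)$ for each of them, and our lower bound shows that this work cannot be shared.

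**Summary of findings and contributions**

1. We prove a reassembly inequality for total variation distance (Lemma 1), and use it to test equivalence with $O(\varepsilon^{-2}\log N\log\log N)$ queries (Theorem 1).
2. We prove that every adaptive uniformity tester needs $\Omega(\varepsilon^{-2}\log N\log\log N)$ interval queries (Theorem 2).
3. We deduce the complexity of uniformity, identity and equivalence testing, under both interval and prefix queries (Corollary 1).
4. We give a monotonicity tester that is optimal for $\varepsilon\ge2^{-\sqrt{\log N}}$ (Theorem 3).

## 2 Related Works

Conditional sampling was introduced independently in [5] and [6]. When arbitrary sets may be queried, the cost of testing uniformity does not depend on $N$. Kamath [12] recently showed that non-adaptive queries to arbitrary sets give complexity $\tilde\Theta(\log N)$ for equivalence testing. Our queries are adaptive, but are restricted to intervals.

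The closest works are [5], [1] and Canonne's study of monotonicity [4]. Table 1 lists the best earlier bounds known to us. The standard $\Omega(\varepsilon^{-2})$ lower bound also applies to each row.

**Table 1.** Number of interval queries.

| Problem | Earlier upper bound | Earlier lower bound (constant $\varepsilon$) | This paper |
|---|---|---|---|
| Uniformity, identity, equivalence | $\tilde O(\varepsilon^{-2}\log N)$ [1] | $\Omega(\log N/\log\log N)$ [5] | $\Theta(\varepsilon^{-2}\log N\log\log N)$ |
| Monotonicity | $\tilde O(\varepsilon^{-4}\log^5N)$ [4] | $\Omega(\sqrt{\log N/\log\log N})$ [4] | the same, for $\varepsilon\ge2^{-\sqrt{\log N}}$ |

Like the testers in [5, 1], ours compares conditional probabilities in a binary tree. It divides its effort by Levin's work investment strategy (see [9]), and it controls false alarms with a biased random walk, a device familiar from noisy computation [8]. Lemma 1 is related to the martingale bounds on variation distance in [11]. Its particular form removes all logarithmic dependence on $1/\varepsilon$.

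Our lower bound uses perturbations with random signs, following Ingster [10] and Paninski [14]. The construction in [5] hides one perturbed scale. Ours is a Riesz-type product with many perturbed scales, and it also hides their number. An iterated logarithm likewise appears as the price of adaptation in Spokoiny's work on testing with unknown smoothness [15], where the sampling design is fixed.

Lastly, our monotonicity tester uses a partition of the type introduced by Birgé [3], which was applied to testing in [7, 4]. The connection between monotonicity and uniformity testing goes back to [2].

## 3 Problem Setting

**The data.** An unknown distribution $p$ is supported on $[N]=\{0,\dots,N-1\}$. We write $u$ for the uniform distribution and $d(p,q)=\frac12\sum_x|p(x)-q(x)|$ for total variation distance.

**The queries.** At time $t$, the tester chooses an interval $I_t\subseteq[N]$, using all previous answers and its own randomness. It receives a fresh sample $x_t\sim p(\cdot\mid I_t)$.

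**The testing problems.** A tester for a class $\mathcal P$ must accept if $p\in\mathcal P$ and reject if $d(p,\mathcal P)\ge\varepsilon$, each with probability at least $2/3$. In *uniformity* testing, $\mathcal P=\{u\}$. In *identity* testing, $\mathcal P=\{q\}$ for a known $q$, and we take the worst case over $q$. In *monotonicity* testing, $\mathcal P$ is the class $\mathcal M$ of nonincreasing distributions. In *equivalence* testing, both $p$ and $q$ are unknown and both can be queried.

**Remark 1.** On an interval of mass zero, the oracle may return a failure symbol or a uniform point. Our results hold under either convention. Our testers replace a failure symbol by a fair coin flip, and our hard distributions have full support.

**Subdomains and scaling factors.** For the upper bounds, we append points of mass zero so that $N=2^n$. This does not change $d(p,\mathcal M)$, since conditioning a monotone distribution on the original domain cannot increase its distance from $p$. The dyadic intervals are
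$$I_{j,i}=[\,i2^j,(i+1)2^j).$$
Those with at least two points are called *nodes*. The *scaling factor* $p_v$ of a node $v$ is the conditional probability of its left half, with $p_v=1/2$ if $p(v)=0$. Repeated queries to $v$ give IID coin flips with bias $p_v$.

Throughout, logarithms in query bounds are to base 2. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 4 Upper Bounds on the Number of Queries

We first relate $d(p,q)$ to the scaling factors, and then decide how to spend queries on them. The proofs of all results appear in Appendix A.

### 4.1 Reassembling the distance from the subdomains

Lemmas 1 and 2 of [16] bound a global error by a scaling error plus subdomain errors, each weighted by the smaller of two masses. The analogous step for total variation, repeated at every node, gives
$$d(p,q)\le\sum_v\min(p(v),q(v))\,|p_v-q_v|.$$
This only guarantees an average discrepancy of $\varepsilon/n$ per level, which costs $n^2/\varepsilon^2$ queries to detect. To improve on it, define
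$$h_v=\frac{(p_v-q_v)^2}{p_v+q_v}+\frac{(p_v-q_v)^2}{2-p_v-q_v}\in[0,2],\qquad \varphi(z)=\min(z,\sqrt z),$$
where $0/0=0$.

**Lemma 1 (Reassembly).** *If $d(p,q)\ge\varepsilon$, then*
$$\sum_v\ \underbrace{\min(p(v),q(v))}_{\text{subdomain weight}}\ \underbrace{\varphi(h_v/\varepsilon^2)}_{\text{scaling error}}\ \ge\ \frac17 .$$

Thus the errors $\sqrt{h_v}$ add in squares when they are below $\varepsilon$, and linearly when they are above it.

### 4.2 How should the queries be divided among the subdomains?

Suppose that each of a collection of items has an unknown *score* $h\in[0,2]$, and put $c_0=10^{-5}$. We call the items *checkable* if, for every precision $\gamma\in(0,2]$, there is a check that uses $O(1/\gamma)$ queries and raises an alarm with probability

- at least $3/4$ when $h\ge\gamma$;
- at most $1/4$ when $h\le c_0\gamma$.

**Lemma 2 (Single Subdomain).** *The nodes, with scores $h_v$, are checkable.*

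**Lemma 3 (Allocation).** *Suppose a random checkable item can be drawn with one query. For $\ell\ge1$ and $0<\theta\le1$, there is a procedure using $O(\theta^{-2}\ell\log(2\ell))$ queries which, with probability at least $0.9$,*

- *rejects if $\ell\,\mathbb E\varphi(h/\theta^2)\ge1/7$;*
- *accepts if $\ell\,\mathbb E\varphi(h/\theta^2)\le c_1$, where $c_1>0$ is an absolute constant.*

The procedure keeps checking an item for as long as it looks suspicious, and rejects when its budget runs out. This avoids paying for a union bound over the items.

**Theorem 1.** *For $N\ge4$ and $0<\varepsilon\le1$, equivalence can be tested with $O(\varepsilon^{-2}\log N\log\log N)$ queries, all to dyadic intervals.*

The factor $\log\log N$ counts the dyadic precisions between $\varepsilon^2/n$ and $\varepsilon^2$. We show next that it cannot be avoided.

## 5 Lower Bounds on the Number of Queries

A general tester can place an interval across any boundary, and each sample carries information about all finer subdomains. We limit the first effect by using smooth perturbations, and the second by giving them independent signs.

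### 5.1 The hard distributions

Let $N$ be large, and let $m$ be the largest power of two with $m\le\frac14\log_2N$. Let $N'$ be the largest multiple of $2^{2m}$ not exceeding $N$. For each *level* $j\in\{m+1,\dots,2m\}$, its *cells* are the dyadic intervals of length $2^j$ in $[N']$. Give every cell $B$ an independent uniform sign $\sigma_B$, and set
$$\psi_B(x)=\sin\Big(\frac{2\pi(x+1/2)}{2^j}\Big)\mathbf 1_B(x),\qquad f_j=\sum_{B\text{ of level }j}\sigma_B\psi_B .$$
Each $\psi_B$ is antisymmetric about the center of $B$. Also, $|f_j|\le1$ and $|f_j(x+1)-f_j(x)|\le2\pi2^{-j}$ everywhere, including at cell boundaries.

Let $\mathcal K$ be the set of powers of two in $[m^{2/3},m^{3/4}]$, so that $|\mathcal K|\ge c\log m$. Fix $0<\eta\le1$. For $k\in\mathcal K$, put
$$s=m/k,\qquad \delta=\delta_k=\eta/\sqrt k,\qquad g_j=\tanh(\delta f_j).$$
Let $A$ be the set of levels in one residue class modulo $s$, so that $|A|=k$. The hard distribution is
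$$p_{A,\sigma}(x)\ \propto\ P(x)=\prod_{j\in A}\big(1+g_j(x)\big).$$

**Lemma 4 (Distance).** *For every $k,A,\sigma$, the distribution $p_{A,\sigma}$ is at distance at least $c_2\eta$ from every unimodal distribution, where $c_2>0$ is an absolute constant.*

Fix a tester, and let $\mathcal F_t$ be generated by its random seed and its first $t$ answers. Write $\mathbb P_0,\mathbb E_0$ for probability and expectation when $p=u$, and $\langle f\rangle_I$ for the average of $f$ on $I$. The likelihood ratio of the mixture over signs, and its analogue for a single perturbed level, are
$$L_{A,t}=\mathbb E_\sigma\prod_{r\le t}\frac{P(x_r)}{\langle P\rangle_{I_r}},\qquad L_{j,t}=\mathbb E_\sigma\prod_{r\le t}\frac{1+g_j(x_r)}{1+\langle g_j\rangle_{I_r}}.$$

**Lemma 5 (Separation of Levels).** *For every sequence of queries and answers,*
$$\Big|\ln L_{A,t}-\sum_{j\in A}\ln L_{j,t}\Big|\le Ct\eta^22^{-s}.$$

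We may therefore study the levels one at a time.

### 5.2 How much can a tester learn about one level?

For a level $j$, define
$$\lambda_{j,t}=|I_t|/2^j,\qquad w_{j,t}=\min(\lambda_{j,t},1/\lambda_{j,t})^{1/3}.$$
The weight $w_{j,t}$ measures how well the query is matched to the level. Summing two geometric series gives
$$\sum_jw_{j,t}\le C. \tag{1}$$
Let $\xi_{j,t}$ be the vector, indexed by the cells of level $j$, with entries $\psi_B(x_t)-\langle\psi_B\rangle_{I_t}$. Put
$$S_{j,t}=\sum_{r\le t}\xi_{j,r},\qquad e_{j,t}=1+\sum_{r\le t}w_{j,r},\qquad M_{j,t}=\Big(\underbrace{\|S_{j,t}\|_6^6}_{\text{evidence on the signs}}+\underbrace{e_{j,t}^3}_{\text{effort spent}}\Big)^{1/3}.$$

**Lemma 6 (Single Level).** *For every $j$ and $t$:*

*(a)* $\ \mathbb E_0[M_{j,t}^3-M_{j,t-1}^3\mid\mathcal F_{t-1}]\le C\,(w_{j,t}M_{j,t-1}^2+1)$.

*(b) If $\delta^2M_{j,t-1}\le1$, then* $\ \mathbb E_0[\ln(L_{j,t-1}/L_{j,t})\mid\mathcal F_{t-1}]\le C\delta^4w_{j,t}M_{j,t-1}$.

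The quantity $M_{j,t}$ does not depend on $\delta$. By part (b), a query says little about perturbations much weaker than $M_{j,t-1}^{-1/2}$. For stronger perturbations, the analysis has already counted the level as exposed. Each query therefore contributes appreciably to only a bounded number of values of $k$.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0,N_0>0$ such that the following holds for $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$. Any tester that accepts $u$, and rejects every distribution at distance at least $\varepsilon$ from all unimodal distributions, each with probability at least $2/3$, makes at least*
$$c\,\varepsilon^{-2}\log N\log\log N$$
*interval queries.*

The theorem applies to testers for uniformity, monotonicity, log-concavity and unimodality. Uniformity is a special case of identity, and identity reduces to equivalence by simulating the known distribution. Also, conditioning a binary string on a prefix is the same as querying a dyadic interval. Theorems 1 and 2 therefore give the following.

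**Corollary 1.** *For $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$, uniformity, identity and equivalence testing each have interval query complexity $\Theta(\varepsilon^{-2}\log N\log\log N)$. With prefix queries on $\{0,1\}^n$, where $2^n\ge N_0$, each has complexity $\Theta(\varepsilon^{-2}n\log n)$.*

## 6 Query Bounds for Testing Monotonicity

Scaling factors of at least $1/2$ at every node do not imply monotonicity. We also need to compare neighboring subdomains that have different parents. For $i\ge1$, let
$$a_{j,i}(p)=\big(p(I_{j,i})-p(I_{j,i-1})\big)_+ .$$

**Lemma 7 (One-Sided Reassembly).** *Every distribution $p$ on $[2^n]$ satisfies $d(p,\mathcal M)\le2\sum_{j,i}a_{j,i}(p)$.*

Our tester makes these comparisons only for $i=O(1/\varepsilon)$. For larger $i$, a monotone distribution is nearly flat on average, and the method of Section 4 applies.

**Theorem 3.** *For $N\ge4$ and $0<\varepsilon\le1/2$, monotonicity can be tested with*
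$$O\Big(\underbrace{\varepsilon^{-2}\log N\log\log N}_{\text{flatness within subdomains}}+\underbrace{\varepsilon^{-2}\log^2\min(N,1/\varepsilon)}_{\text{order between subdomains}}\Big)$$
*interval queries. Hence, for $N\ge N_0$ and $2^{-\sqrt{\log N}}\le\varepsilon\le\varepsilon_0$, its complexity is $\Theta(\varepsilon^{-2}\log N\log\log N)$.*

## 7 Conclusion, Limitations and Future Work

We determined the number of interval queries needed to test uniformity, identity and equivalence. Both bounds come from the way errors in scaling factors combine across levels. The factor $\log\log N$ is the cost of not knowing how many levels carry the error.

**Monotonicity at very small distances.** When $\varepsilon<2^{-\sqrt{\log N}}$, Theorems 2 and 3 need not match. A version of Lemma 7 in which small violations add in squares would be a natural way to close this gap.

**Other shape constraints.** Theorem 2 covers log-concavity and unimodality, but we have not proved matching upper bounds for these classes.

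**Query costs.** We charge the same amount for every interval. When some regions are more costly to explore, as in [16], the best allocation may be different.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Draw $x$ from $(p+q)/2$, and let $v_0\supset\dots\supset v_n=\{x\}$ be the dyadic intervals containing it. Then
$$D_t=\frac{p(v_t)-q(v_t)}{p(v_t)+q(v_t)}$$
is a martingale with $D_0=0$ and $\mathbb E|D_n|=d(p,q)$.

Condition on $v_t=v$, and put
$$\alpha=\frac{p(v)}{p(v)+q(v)},\qquad \kappa=4\alpha(1-\alpha),\qquad r=\alpha p_v+(1-\alpha)q_v.$$
The increment $\Delta=D_{t+1}-D_t$ equals $\kappa(p_v-q_v)/(2r)$ with probability $r$. Otherwise it equals $-\kappa(p_v-q_v)/(2(1-r))$. Since $r\ge\kappa(p_v+q_v)/4$ and $1-r\ge\kappa(2-p_v-q_v)/4$,
$$\mathbb E[\Delta^2\mid v]\le\kappa h_v,\qquad \mathbb E[|\Delta|\mid v]=\kappa|p_v-q_v|\le\kappa\sqrt{h_v/2}.$$

The convex function $\Phi(y)=\sqrt{\varepsilon^2+y^2}$ satisfies $|\Phi'|\le1$ and $\Phi''\le1/\varepsilon$. Hence
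$$\Phi(y+\Delta)\le\Phi(y)+\Phi'(y)\Delta+\min\big(\Delta^2/(2\varepsilon),\,2|\Delta|\big).$$
The expected increase of $\Phi(D_t)$ at $v$ is therefore at most $\sqrt2\,\kappa\varepsilon\,\varphi(h_v/\varepsilon^2)$. Moreover,
$$\mathbb P(v_t=v)\,\kappa=\frac{2p(v)q(v)}{p(v)+q(v)}\le2\min(p(v),q(v)).$$
Summing over nodes and using Jensen's inequality,
$$(\sqrt2-1)\varepsilon\le\mathbb E\Phi(D_n)-\Phi(0)\le2\sqrt2\,\varepsilon\sum_v\min(p(v),q(v))\,\varphi(h_v/\varepsilon^2).$$
Finally, $(\sqrt2-1)/(2\sqrt2)>1/7$. ∎

### A.2 Proof of Lemma 2

Query $v$ exactly $r=\lceil250/\gamma\rceil$ times from each distribution. Let $X$ and $Y$ count the answers in the left half, and let $Z=X+Y$. Raise an alarm if
$$(X-Y)^2>8\,\frac{Z(2r-Z)}{2r-1}.$$

If $p_v=q_v$, then $X$ given $Z$ is hypergeometric, and $\mathbb E[(X-Y)^2\mid Z]=Z(2r-Z)/(2r-1)$. The alarm probability is then at most $1/8$.

In general, the sum of squared differences between the square roots of the two coins' probabilities is at most $h_v$. By subadditivity of squared Hellinger distance, replacing the $r$ flips of bias $q_v$ by flips of bias $p_v$ changes their law by at most $\sqrt{rh_v}$ in total variation. This is below $1/8$ when $h_v\le c_0\gamma$, so the alarm probability is at most $1/4$.

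Now let $h_v\ge\gamma$. By symmetry between the halves, assume $a=p_v+q_v\le1$. Then $(p_v-q_v)^2\ge\gamma a/2$. By the Markov and Chebyshev inequalities, with probability at least $3/4$,
$$Z\le8ra\qquad\text{and}\qquad|X-Y-r(p_v-q_v)|\le\sqrt{8ra}.$$
On this event, $|X-Y|\ge(\sqrt{125}-\sqrt8)\sqrt{ra}>8\sqrt{ra}$. The alarm threshold is at most $8Z\le64ra$, so an alarm is raised. ∎

### A.3 Proof of Lemma 3

For each integer $i$ with $1/(28\ell)\le2^i\le2/\theta^2$, draw $n_i=\lceil100\,\ell\varphi(2^i)\rceil$ independent items. Check each of them repeatedly at precision $\gamma_i=2^i\theta^2$, until its checks without an alarm outnumber those with one.

The cost of drawing every item and checking it once is bounded by
$$Q=C\sum_i\frac{n_i}{\gamma_i}\le \frac{C\ell}{\theta^2}\sum_i\min(1,2^{-i/2})=O\big(\theta^{-2}\ell\log(2\ell)\big).$$
The procedure accepts if all items finish within a total of $40Q$ queries. Otherwise it stops and rejects. Write $z=h/\theta^2$.

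*Rejection.* Values $z<1/(14\ell)$ contribute at most $1/14$ to $\ell\,\mathbb E\varphi(z)$. Every other value lies in $[2^i,2^{i+1})$ for an admissible $i$, and then $\varphi(z)\le2\varphi(2^i)$. Hence
$$\sum_in_i\,\mathbb P(h\ge\gamma_i)\ge100/28.$$
An item with $h\ge\gamma_i$ never finishes with probability at least $2/3$, by the gambler's ruin formula. By independence, all items finish with probability at most $e^{-100/42}<0.1$.

*Acceptance.* We have $\sum_{i:\,2^i<y}\varphi(2^i)\le C\varphi(y)$. The expected number of drawn items with $h>c_0\gamma_i$ is therefore at most $Cc_0^{-1}\ell\,\mathbb E\varphi(z)$, which is at most $0.05$ if $c_1$ is small enough. Every other item finishes after at most two checks in expectation. By Markov's inequality, these items use more than $40Q$ queries with probability at most $0.05$. ∎

### A.4 Proof of Theorem 1

Draw $x\sim p$, and choose uniformly one of the $n$ nodes containing $x$. This selects $v$ with probability $p(v)/n$. Apply Lemma 3 with the checks of Lemma 2, $\ell=n$ and $\theta=\varepsilon$.

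If $p=q$, all scores vanish. If $d(p,q)\ge\varepsilon$, Lemma 1 gives $n\,\mathbb E\varphi(h/\varepsilon^2)\ge1/7$. The cost is $O(\varepsilon^{-2}n\log n)$. ∎

### A.5 Proof of Lemma 4

Here and in A.6–A.8, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in all other parameters. Note that $s\ge m^{1/4}$ and $\delta\le m^{-1/3}$.

Define $\tilde f_j$ by replacing $x+1/2$ inside the sine with the midpoint of the real dyadic interval of length $2^{j-s}$ that contains it. Then $|f_j-\tilde f_j|\le\pi2^{-s}$. With $\tilde P=\prod_{j\in A}(1+\tanh(\delta\tilde f_j))$, it follows that
$$|\ln(P/\tilde P)|\le2\pi k\delta2^{-s}=o(1)\,\eta. \tag{2}$$

Let $x$ be uniform on a cell of level $2m$. Then $\tilde f_j(x)$ is the product of two factors. One is a sign determined by the binary digits of $x$ in positions $j$ and above. The other is a nonzero, symmetrically distributed function of the digits in positions $j-s,\dots,j-1$. Thus the variables $\tilde f_j(x)$, $j\in A$, are IID and symmetric, with second moment $1/2$.

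In particular, $\tilde P$ has average one on every cell of level $2m$. It equals one outside $[N']$, so $\tilde p=\tilde P/N$ is a distribution. Let $\Delta$ be the distance between $\tilde p$ and $u$ conditioned on such a cell. It is the same for every cell.

Conditionally on the cell, the $k$ signs of the $\tilde f_j(x)$ are independent under both distributions. They have mean zero under $u$, and mean
$$\beta=\mathbb E\tanh(\delta|\tilde f_j|)\in[\delta/4,\delta]$$
under $\tilde p$. The probability that a majority of $k$ independent signs are positive has derivative at least $c\sqrt k$ in their mean on $[0,k^{-1/2}]$. Hence $\Delta\ge c\beta\sqrt k\ge c\eta$.

We have $d(\tilde p,u)=\Delta N'/N$. Every interval $J$ satisfies $|\tilde p(J)-u(J)|\le2\Delta2^{2m}/N$, since only its two end cells contribute. If $q$ is unimodal, then $J=\{x:q(x)>u(x)\}$ is an interval, so
$$d(q,u)=q(J)-u(J)\le d(q,\tilde p)+2\Delta/\sqrt N.$$
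The triangle inequality gives $2d(\tilde p,q)\ge(1-o(1))\Delta$. By (2), $d(p_{A,\sigma},\tilde p)=o(1)\,\eta$, which completes the proof. ∎

### A.6 Proof of Lemma 5

Fix the signs, an interval $I$, and $j\in A$. Let $P_>$ be the product of the factors of $P$ with level greater than $j$. Those levels are at least $j+s$, so
$$|P_>(x+1)-P_>(x)|\le C\delta2^{-j-s}P_>(x).$$

The function $g_j$ sums to zero on each cell. Its sum over any interval is therefore at most $2\delta2^j$ in absolute value. The partial sums of $g_j-\langle g_j\rangle_I$ along $I$ are then bounded by $4\delta2^j$, and the last one is zero. Summation by parts gives
$$\big|\big\langle P_>\,(g_j-\langle g_j\rangle_I)\big\rangle_I\big|\le C\delta^22^{-s}\langle P_>\rangle_I.$$
Hence
$$\langle P_>(1+g_j)\rangle_I=\langle P_>\rangle_I\,(1+\langle g_j\rangle_I)\,e^{O(\delta^22^{-s})}.$$
Applying this to all $k$ levels, and using $k\delta^2=\eta^2$, we obtain
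$$\langle P\rangle_I=e^{O(\eta^22^{-s})}\prod_{j\in A}(1+\langle g_j\rangle_I)$$
uniformly in $I$ and $\sigma$. Substitute this into $L_{A,t}$. The remaining expectation factors over $j$, because different levels have independent signs. ∎

### A.7 Proof of Lemma 6

We drop the index $j$. We write $I,\lambda,w,\xi$ for the values at time $t$, and $S,e,M$ for the values at time $t-1$. Note that $\|S\|_6^2\le M$ and $1\le e\le M$. There are two cases.

- If $\lambda\le1$, then $I$ meets at most two cells, and each $\psi_B$ varies by at most $2\pi\lambda$ on $I$.
- If $\lambda>1$, then $I$ meets at most $3\lambda$ cells, and each occupies a fraction at most $1/\lambda$ of $I$.

In both cases, only the cells containing the ends of $I$ contribute to $\langle f\rangle_I$ and $\langle g\rangle_I$.

*Part (a).* Under $\mathbb P_0$, the vector $\xi$ has conditional mean zero. It has at most three nonzero entries, each bounded by 2. Let $V_B=\mathbb E_0[\xi_B^2\mid\mathcal F_{t-1}]$. The two cases give $\|V\|_3\le C\lambda^2$ and $\|V\|_3\le(3\lambda)^{1/3}/\lambda$ respectively, so $\|V\|_3\le Cw$.

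Use $(a+b)^6\le a^6+6a^5b+C(a^4b^2+b^6)$ in each coordinate. By Hölder's inequality, the expected increase of $\|S\|_6^6$ is at most
$$C\|S\|_6^4\|V\|_3+C\le C(wM^2+1).$$
Also, $(e+w)^3-e^3\le7we^2\le7wM^2$. This proves (a).

*Part (b), the likelihood of one answer.* Put $R_t(\sigma)=(1+g(x_t))/(1+\langle g\rangle_I)$. We claim that
$$\ln R_t(\sigma)=\delta\sum_B\sigma_B\xi_B+\rho_t(\sigma)+(\text{a term not depending on }\sigma), \tag{3}$$
where $|\rho_t|\le C\delta^2w$ and $\rho_t$ depends on at most two signs.

To see this, write $z=\ln(1+g)=\delta f-\ln\cosh(\delta f)$. The last term does not depend on $\sigma$. If $\lambda\le1$, then $z$ varies by $O(\delta\lambda)$ on $I$, so
$$\ln(1+\langle g\rangle_I)=\ln\langle e^z\rangle_I=\langle z\rangle_I+O(\delta^2\lambda^2).$$
If $\lambda>1$, then $|\langle g\rangle_I|\le2\delta/\lambda$ and $|\langle g\rangle_I-\delta\langle f\rangle_I|\le2\delta^3/\lambda$, so
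$$\ln(1+\langle g\rangle_I)=\delta\langle f\rangle_I+O(\delta^2/\lambda).$$
In each case the error involves only the end cells, which proves (3).

*The posterior of the signs.* Let $\pi(\sigma)\propto\prod_{r<t}R_r(\sigma)$ and $b_B=\mathbb E_\pi\sigma_B$. Given all other signs, (3) shows that $\sigma_B$ has mean $\tanh(\delta S_B+y_B)$. Here $|y_B|$ is at most the sum of $C\delta^2w_r$ over those $r<t$ for which $\rho_r$ involves $\sigma_B$. These upper bounds sum to at most $C\delta^2e$ over all cells. Therefore $\|b\|_6\le\delta\|S\|_6+C\delta^2e$. Since $\delta^2M\le1$,
$$\|b\|_6^2\le C\delta^2M. \tag{4}$$

*The next answer.* Write $L_t/L_{t-1}=\mathbb E_\pi R_t=1+Y$, and let $G=\sum_Bb_B\tanh(\delta\psi_B)$. Then
$$Y=G(x_t)-\langle G\rangle_I-\mathbb E_\pi\Big[\frac{(g(x_t)-\langle g\rangle_I)\,\langle g\rangle_I}{1+\langle g\rangle_I}\Big].$$
The last term is $O(\delta^2\min(\lambda,1/\lambda))$. If $\lambda\le1$, the variance of $G$ on $I$ is at most $C\delta^2\lambda^2\|b\|_\infty^2$. If $\lambda>1$, it is at most
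$$\frac{\delta^2}{\lambda}\sum_{B\cap I\ne\emptyset}b_B^2\le\frac{\delta^2}{\lambda}(3\lambda)^{2/3}\|b\|_6^2.$$
By (4) and $M\ge1$, both cases give $\mathbb E_0[Y^2\mid\mathcal F_{t-1}]\le C\delta^4wM$.

Finally, $Y$ has conditional mean zero, and $|Y|\le1/2$ for large $N$. The inequality $-\ln(1+Y)\le-Y+Y^2$ proves (b). ∎

### A.8 Proof of Theorem 2

Take $\varepsilon_0=c_2$ and $\eta=\varepsilon/c_2$. By Lemma 4, the tester accepts each $p_{A,\sigma}$ with probability at most $1/3$. After adding idle queries, assume that it always makes exactly $T$ queries. Suppose that
$$T\le c_3\,\eta^{-2}m\log m,$$
where $c_3\le1$ is a small absolute constant.

*Choosing the perturbation.* Define
$$\Gamma_{j,k}=\mathbb E_0\sum_{t=1}^T\delta_k^4\,w_{j,t}M_{j,t-1}\,\mathbf 1\{\delta_k^2M_{j,t-1}\le1\}.$$
The numbers $\delta_k^2$ form a geometric sequence with ratio $1/2$. For every $M>0$, we therefore have
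$$\sum_{k\in\mathcal K}\delta_k^2M\,\mathbf 1\{\delta_k^2M\le1\}\le2. \tag{5}$$

Choose $k$ uniformly from $\mathcal K$, and then choose the residue class $A$ uniformly. Given $k$, each level belongs to $A$ with probability $k/m$. Using $k\delta_k^2=\eta^2$, then (5), and then (1), the average of $\sum_{j\in A}\Gamma_{j,k}$ is
$$\frac1{|\mathcal K|}\sum_{k}\frac km\sum_j\Gamma_{j,k}\le\frac{2\eta^2}{m|\mathcal K|}\,\mathbb E_0\sum_{t,j}w_{j,t}\le\frac{C\eta^2T}{m\log m}\le Cc_3 .$$
Fix $k$ and $A$ for which $\sum_{j\in A}\Gamma_{j,k}\le Cc_3$.

*Stopping the tester.* Let $E$ be the event that $\delta^2M_{j,t}>1$ for some $j\in A$ and $t\le T$. Let $\tau$ be the first such time, with $\tau=T$ outside $E$. For $t\le\tau$ and $j\in A$, we have $\delta^2M_{j,t-1}\le1$. Markov's inequality and Lemma 6(a), summed up to $\tau$, give
$$\mathbb P_0(E)\le\sum_{j\in A}\delta^6\,\mathbb E_0M_{j,\tau}^3\le C\sum_{j\in A}\Gamma_{j,k}+Ck\delta^6(T+1)\le Cc_3+o(1).$$
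The last step uses $k\delta^6=\eta^6/k^2$ and $k^2\ge m^{4/3}$.

Let $\mathbb P_A$ be the law of the experiment under $p_{A,\sigma}$ with random signs. By Lemmas 5 and 6(b), the Kullback–Leibler divergence between the stopped experiments is
$$\mathbb E_0[-\ln L_{A,\tau}]\le C\sum_{j\in A}\Gamma_{j,k}+CT\eta^22^{-s}\le Cc_3+o(1).$$

Take $c_3$ small and $N$ large. Then $\mathbb P_0(E)\le0.1$, and Pinsker's inequality shows that $\mathbb P_0$ and $\mathbb P_A$ differ by at most $0.1$ on $\mathcal F_\tau$. The event $\{\text{accept}\}\setminus E$ belongs to $\mathcal F_\tau$, so
$$\mathbb P_A(\text{accept})\ge\tfrac23-0.1-0.1>\tfrac13,$$
a contradiction. Since $m\ge\frac18\log_2N$, the theorem follows. ∎

### A.9 Proof of Lemma 7

Let $D$ be the $\ell_1$ distance from $p$ to the cone of nonincreasing vectors. A nearest vector can be taken nonnegative, and normalizing it at most doubles its $\ell_1$ distance from $p$. If that vector is zero, then $D=1$. In either case, $d(p,\mathcal M)\le D$.

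The polar cone consists of the vectors with total sum zero and nonpositive prefix sums. Linear programming duality therefore gives
$$D=\max_G\sum_{x=0}^{N-1}p(x)\big(G(x)-G(x+1)\big), \tag{6}$$
where $G$ ranges over the nonnegative 1-Lipschitz functions on $\{0,\dots,N\}$ with $G(0)=G(N)=0$.

Fix such a $G$. Let $G_j$ be the linear interpolation of $(G-2^j+1)_+$ at the multiples of $2^j$. Then $G_0=G$ and $G_n=0$. At every multiple $x$ of $2^j$, the Lipschitz property gives
$$(G(x)-3\cdot2^j+1)_+\le G_{j+1}(x)\le(G(x)-2^j+1)_+=G_j(x).$$
Thus $G_j-G_{j+1}$ is piecewise linear on this grid, vanishes at $0$ and $N$, and takes values in $[0,2^{j+1}]$. It is consequently a combination of the functions $(2^j-|x-i2^j|)_+$, for $1\le i<N/2^j$, with coefficients in $[0,2]$.

Substituting one such function for $G$ in the sum in (6) gives $p(I_{j,i})-p(I_{j,i-1})$. Summing over $i$ and $j$ proves the lemma. ∎

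### A.10 Proof of Theorem 3

Let $K$ be the smallest power of two with $K\ge\max(2,2/(c_1\varepsilon))$. Partition the domain into the singletons $x<K$ and the intervals $I_{j,i}$ with $K\le i<2K$. Let $\bar p$ spread the $p$-mass of each part uniformly over that part.

If $d(p,\mathcal M)\ge\varepsilon$, then $d(p,\bar p)\ge\varepsilon/2$ or $d(\bar p,\mathcal M)\ge\varepsilon/2$. We run one stage for each possibility, and accept if both stages accept.

*Stage I: flatness.* Call a node $I_{j,i}$ *deep* if $i\ge K$. We have $\bar p_v=1/2$ at deep nodes, and $\bar p_v=p_v$ at the others. We can therefore run the tester of Theorem 1 on $(p,\bar p)$ with $\theta=\varepsilon/2$. At a deep node it compares $p_v$ with a fair coin, and elsewhere it raises no alarm. It rejects with probability at least $0.9$ if $d(p,\bar p)\ge\varepsilon/2$.

Suppose that $p$ is monotone. A deep node with halves $v_L,v_R$ has $h_v\le(2p_v-1)^2$, so $p(v)\sqrt{h_v}\le p(v_L)-p(v_R)$. Over the deep nodes of length $2^j$, these differences form an alternating sum of nonincreasing terms. That sum is at most
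$$p(I_{j-1,2K})\le\frac1K\,p\big([K2^{j-1},K2^j)\big).$$
Summing over $j$ gives
$$\sum_vp(v)\,\varphi(h_v/\theta^2)\le\frac1{K\theta}\le c_1.$$
By Lemma 3, this stage accepts with probability at least $0.9$.

*Stage II: order.* We first show that
$$\sum_{j,i}a_{j,i}(\bar p)\le3\sum_j\sum_{i\le2K+1}a_{j,i}(p). \tag{7}$$
For $i<2K$, we have $a_{j,i}(\bar p)=a_{j,i}(p)$. For $i\ge2K$, the distribution $\bar p$ is constant on each of the two intervals being compared. The term is then $2^jJ_y$, where $y=i2^j$ and $J_y=(\bar p(y)-\bar p(y-1))_+$. It vanishes unless $y$ separates two parts.

For such a $y$, let $2^{j'}$ be the length of the part on its left. Then $y=i'2^{j'}$ with $K<i'\le2K$, and $j\le j'$. The terms at $y$ sum to at most $2\cdot2^{j'}J_y$.

- If $i'<2K$, then $2^{j'}J_y=a_{j',i'}(p)$.
- If $i'=2K$, the part on the right is twice as long, and $2^{j'}J_y\le a_{j',2K}(p)+a_{j',2K+1}(p)$.

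This proves (7). By Lemma 7, if $d(\bar p,\mathcal M)\ge\varepsilon/2$, then the double sum on the right of (7) is at least $\varepsilon/12$.

Each point lies in at most $r=\min(n,\log_2K+2)$ intervals $I_{j,i}$ with $1\le i\le2K+1$. Draw $x\sim p$, and select each such interval containing $x$ with probability $1/r$. With the remaining probability, select a dummy item of score zero. Give $I_{j,i}$ the score
$$h=\Big(\frac{a_{j,i}(p)}{p(I_{j,i})+p(I_{j,i-1})}\Big)^2.$$
These items are checkable. Query the union of the two intervals $O(1/\gamma)$ times, and raise an alarm if the frequency of the right interval exceeds that of the left by $\sqrt\gamma/2$. Chebyshev's inequality gives both required probabilities.

Since $p(I_{j,i})\sqrt h\ge a_{j,i}(p)/2$, the case $d(\bar p,\mathcal M)\ge\varepsilon/2$ gives $\mathbb E\sqrt h\ge\theta'$, where $\theta'=\varepsilon/(24r)$. The inequality $\varphi(y^2)\ge y-1/4$ then gives $\mathbb E\varphi(h/\theta'^2)\ge3/4$. If $p$ is monotone, all scores vanish. Lemma 3 with $\ell=1$ distinguishes these cases with $O(r^2/\varepsilon^2)$ queries.

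The two stages together err with probability at most $0.2$, and their costs give the stated upper bound. The matching lower bound is Theorem 2. ∎
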